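# Kernel Dimensionality Reduction in Subexponential Time for Marginals with More than Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel dimensionality reduction (KDR) selects an $r$-dimensional projection of $X\in\mathbb R^m$ by minimizing a nonconvex contrast function. The method needs no model for the distribution of $X$, but locating its global minimum by exhaustive search takes time exponential in $m$. We determine which moment conditions allow this search to be beaten. Fix $r$, the kernel parameters, an additive accuracy, and the dimension of a response with bounded second moment. If the one-dimensional projections of $X$ have a uniformly bounded moment of some order $p>2$, the global minimum can be approximated in time $\exp(O(m^{1-c}))$, where $c>0$ depends on $p$ and the fixed parameters. If they have exponential tails, time $\exp(O(m^{1/2+\gamma}))$ suffices for every $\gamma>0$. If only second moments are bounded, time $2^{o(m)}$ is impossible under the randomized gap exponential time hypothesis, even when an exact one-dimensional effective subspace exists. The upper bounds hold for every contrast that is continuous in the joint law of the response and the projection.

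## 1 Introduction

In supervised dimensionality reduction we observe pairs $(X,Y)\in\mathbb R^m\times\mathbb R^\ell$ and seek an $m\times r$ matrix $B$ with orthonormal columns such that

$$Y\perp\!\!\!\perp X\mid B^TX. \tag{1}$$

Its column space is called an *effective subspace*. Fukumizu, Bach and Jordan [1] characterized Eq. (1) by conditional covariance operators. From this they derived KDR, which minimizes the kernel generalized variance (KGV) of [3] over $B$. Their purpose was to dispense with assumptions on the marginal distribution of $X$. They later proved that the global minimizer of a related contrast is consistent [2]. The minimization itself is done by gradient descent with annealing, with no guarantee of reaching that minimizer. We ask what freedom from assumptions on the marginal costs in computation.

Existing guarantees restrict either the marginal or the task. Sliced inverse regression needs a condition such as ellipticity [4]. Structure-adaptive estimators start from a smoother in all $m$ variables and are analyzed for fixed $m$ [5]. High-dimensional algorithms for multi-index models are known for Gaussian [6] and log-concave [7] marginals. Polynomial regression handles tails lighter than exponential, but returns a predictor rather than a subspace [8].

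For the related problem of maximizing a moment of a projection, polynomial-time certificates lose a constant factor on subgaussian data [9]. On general data they lose a power of $m$ [10]. The subexponential algorithm of [11] measures time in the number of data points, and remains exponential in $m$. The closest running time to ours is $\exp(\tilde O(\sqrt d))$, obtained in [12] for the particular task of approximating a rank-one $d\times d$ matrix in a subspace. We know of no earlier $2^{o(m)}$ algorithm for KDR under finitely many moments, or under exponential tails alone.

In this paper we give such algorithms, and show that the second moment is the boundary. They rest on a decomposition of an arbitrary direction into two parts. The first can be guessed with probability far above $2^{-m}$. The second acts on the data as Gaussian noise would, so it can be replaced by a random vector. Diaconis and Freedman [13] showed that *most* projections are nearly Gaussian; optimization requires a statement about *every* projection.

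Several of our tools are borrowed. The decomposition uses the potential argument of weak regularity [14] and matrix multiplicative weights [15]. Contracting a tensor with random vectors appears in [17]. Power iteration from side information, with a linear "Onsager" correction, appears for random tensors in [16]. We make these devices work for a fixed data set about which only moment bounds are known.

## 2 Global minimization by random restarts

### 2.1 Contrast functions and the main theorem

Let $\nu_B$ be the law of $(Y,B^TX)$. A *contrast* is a real function $\Phi$ on the probability laws on $\mathbb R^{\ell+r}$ that is continuous under weak convergence. We assume $\mathbb E|Y|^2\le1$, and one of the following for all unit vectors $a$:

$$\mathbb E|\langle a,X\rangle|^p\le1\quad\text{for a given }p\in(2,3], \tag{M}$$

$$(\mathbb E|\langle a,X\rangle|^l)^{1/l}\le l/2\quad\text{for all }l\ge2. \tag{E}$$

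Other constants reduce to these by rescaling, and larger $p$ reduces to $p=3$. Condition (E) expresses exponential tails. Neither condition requires a density, independence or symmetry.

Asymptotic notation refers to $m\to\infty$ with the other parameters fixed. We take $m$ large, since bounded $m$ is handled by exhaustive search. We use real arithmetic, and count eigendecompositions and Gaussian or uniform draws as polynomial-time operations. The operator and Frobenius norms are $\|\cdot\|$ and $|\cdot|_F$.

**Theorem 1.** *Fix $r,\ell$, a contrast $\Phi$ and $\varepsilon>0$. There are randomized algorithms which, from an i.i.d. sample, return with probability at least $0.9$ an orthonormal $\hat B$ such that*

$$\Phi(\nu_{\hat B})\le\min_{B^TB=I_r}\Phi(\nu_B)+\varepsilon,$$

*with the following resources.*

*(i) Under (M): $O(m^{p/2})$ samples and time $\exp(O(m^{1-c(p-2)}))$, where $c=c(r,\ell,\Phi,\varepsilon)>0$.*

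*(ii) Under (E): $m^{O(1)}$ samples and time $\exp(O(m^{1/2+\gamma}))$, for any fixed $\gamma>0$.*

To apply this to KDR, take Gaussian kernels of width $\sigma$ and put $U=B^TX$. Let $S_U$ map a function $f$ in the kernel Hilbert space to $f(U)-\mathbb Ef(U)\in L^2$. Set $K_U=S_US_U^*$ and $R_U=K_U(K_U+\lambda I)^{-1}$, and define $R_Y$ likewise. Then

$$\mathrm{KGV}(\nu_B)=\det(I-R_YR_U^2R_Y).$$

For an empirical law on $n$ points, this is Eq. (18) of [1] with regularization constant $n\lambda$. If $\phi$ is the feature map of $Y$, the conditional covariance operator has trace $\mathrm{Tr}\,\Sigma_{YY|U}=\mathbb E\|\phi(Y)-\mathbb E[\phi(Y)|U]\|^2$.

**Corollary 2.** *Fix $\sigma,\lambda,\varepsilon>0$. Under (M) or (E), each of the following can be achieved with the resources and probability in Theorem 1.*

*(a) $\mathrm{KGV}(\nu_{\hat B})\le\min_B\mathrm{KGV}(\nu_B)+\varepsilon$.*

*(b) $\mathrm{Tr}(\Sigma_{YY|\hat B^TX}-\Sigma_{YY|X})\le\varepsilon$, provided that Eq. (1) holds for some $B_0$ and $u\mapsto\mathbb E[\phi(Y)|B_0^TX=u]$ is Lipschitz with a fixed known constant.*

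*Proof.* (a) Realize a weakly convergent sequence of laws by almost surely convergent variables. By dominated convergence, $S_U$ and $S_Y$ converge in Hilbert–Schmidt norm. Hence $K_U,K_Y$ converge in trace norm, and so do $R_U,R_Y$ by the resolvent identity. The determinant is continuous in trace norm, so KGV is a contrast.

(b) Let $\Phi(\nu)=\inf_F\mathbb E_\nu\|\phi(Y)-F(U)\|^2$, over maps $F$ into the unit ball with the given Lipschitz constant. The integrands are uniformly bounded and uniformly Lipschitz, so $\Phi$ is a contrast. Moreover $\mathrm{Tr}\,\Sigma_{YY|\hat B^TX}\le\Phi(\nu_{\hat B})$ and $\Phi(\nu_{B_0})=\mathrm{Tr}\,\Sigma_{YY|X}$. ∎

### 2.2 Reduction to matching one direction

For a finite data set in $\mathbb R^m$, let $E$ denote the average over its points $X$. Let $X'$ be an independent point, and write $\|\cdot\|_l$ for the corresponding $L^l$ norm. Suppose we are given a constant $\tau>0$ and a fixed number of *weights* $w$, each assigning a value in $[0,1]$ to every data point. We call $v'$ an *$\varepsilon$-match* for $v$ if $|v'|=O(1)$ and

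$$\big|E[w(e^{\mathrm i\tau\langle v',X\rangle}-e^{\mathrm i\tau\langle v,X\rangle})]\big|\le\varepsilon\quad\text{for every weight }w.$$

A *trial* is a randomized polynomial-time procedure that sees the data but not $v$. It achieves something *at cost $N$* if it does so with probability at least $e^{-N}$, given that its earlier steps succeeded. Costs add, and guessing one of $J$ alternatives costs $\log J$.

Suppose the trial samples from a law $P$, and an event has probability at least $1/2$ under another law $Q$, which may depend on $v$. By the data processing inequality, the event has cost at most

$$2\,\mathrm{KL}(Q\|P)+2. \tag{2}$$

In this sense a draw from $N(0,I/q)$ *imitates* a draw from $N(z,I/q)$ at cost $q|z|^2+2$, whatever the dimension.

**Theorem 3.** *There is $c_0=c_0(\tau,\varepsilon)>0$ with the following property. Fix $\delta\in(0,1]$. Suppose there are at most $m^2$ data points, and*

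$$E[XX^T]\preceq I,\qquad|X|^2\le m\log m,\qquad E|\langle X,X'\rangle|^3\le m^{2-\delta}. \tag{3}$$

*Then there is a trial which, for every $|v|\le1$, outputs an $\varepsilon$-match at cost $O(m^{1-c_0\delta})$.*

**Theorem 4.** *There is $k=k(\tau,\varepsilon)\ge2$ with the following property. Fix $\gamma\in(0,1/2)$. Suppose there are $m^{O(1)}$ data points, and*

$$\|\langle a,X\rangle\|_l\le l|a|\quad\text{for all }a\text{ and }l=2,\dots,2k. \tag{4}$$

*Then there is a trial which, for every $|v|\le1$, outputs an $\varepsilon$-match at cost $O(m^{1/2+\gamma}\log m)$.*

*Proof of Theorem 1 from Theorems 3 and 4.* The laws on $\mathbb R^{\ell+r}$ with second moment at most $100+8r$ form a compact set $\mathcal K$, whose points are separated by characteristic functions. So there are $\xi>0$ and a finite set $T$ of frequencies $(t',t)\in\mathbb R^\ell\times\mathbb R^r$ with this property: laws in $\mathcal K$ whose characteristic functions agree within $\xi$ on $T$ have contrasts within $\varepsilon/4$. Add to $T$ all $(0,e_a)$ and $(0,e_a+e_b)$.

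*The sample.* Draw $n$ pairs $(X_i,Y_i)$ and $n$ independent standard Gaussian vectors $G_i$.

In case (i), take $n=\lceil m^{p/2}\rceil$ and replace by zero each vector of squared norm above $m\log m$. This changes the laws by $o(1)$ in total variation. By the matrix Chernoff bound [18], both empirical second moment matrices are at most $8I$ with probability $1-o(1)$. Two different vectors $V,V'$ of the pooled sample satisfy $\mathbb E|\langle V,V'\rangle|^p=O(\mathbb E|V'|^p)=O(m^{p/2})$. Including the diagonal pairs, the pooled average of $|\langle V,V'\rangle|^3$ therefore has expectation

$$O\big((m\log m)^{3-p}m^{p/2}+(m\log m)^3/n\big)=m^{3-p/2+o(1)}.$$

With probability $1-o(1)$ it is at most $m^{2-\delta}$, where $\delta=(p-2)/4$.

In case (ii), take $n=m^{2k+1}$. The empirical moment tensor of order $l\le2k$ has mean squared Frobenius error $O(m^l/n)=o(1)$. So Eq. (4) and the bound $8I$ hold with probability $1-o(1)$.

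In either case, apply Hoeffding's inequality on a net of any bounded set of matrices $B$. The net has mesh $1/\log m$ and size $\exp(O(m\log\log m))$, and the second moment bounds control the error between its points. It follows that the empirical characteristic functions of $(Y,B^TX)$ and $B^TG$ are within $o(1)$ of the true ones on $T$, uniformly in $B$, with probability $1-o(1)$. By Markov's inequality for $Y$, the empirical laws for all orthonormal $B$ lie in $\mathcal K$ with probability $0.99-o(1)$.

*The lifted data.* Put $C=3\max_T|t|$. For each $(t',t)\in T$, form two groups of points in $\mathbb R^{rm}$, namely the $t\otimes X_i/C$ and the $t\otimes G_i/C$. The resulting data set satisfies Eq. (3) or Eq. (4).

Let $B_*$ minimize the contrast, and take $v=\mathrm{vec}(B_*)/\sqrt r$ and $\tau=C\sqrt r$. Then $\tau\langle v,t\otimes X_i/C\rangle=\langle t,B_*^TX_i\rangle$. As weights use the indicators of the Gaussian groups. On each other group, use the positive and negative parts of $\cos\langle t',Y_i\rangle$ and $\sin\langle t',Y_i\rangle$.

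An $\varepsilon'$-match yields a bounded matrix $B'$ whose characteristic functions agree with those of $B_*$ within $O(\varepsilon')$ on $T$. Since $\mathbb Ee^{\mathrm i\langle t,B'^TG\rangle}=e^{-|B't|^2/2}$, we get $B'^TB'=I+O(\varepsilon')$. The orthonormal polar factor of $B'$ is thus within $O(\varepsilon')$ of $B'$. For a small enough constant $\varepsilon'$, its contrast is within $\varepsilon/4$ of the minimum.

*Selection.* If the cost is $N$, run $\lceil5e^N\rceil$ independent trials and orthonormalize the outputs. Fix in advance a finite subset of $\mathcal K$ whose characteristic functions are $\xi/2$-dense on $T$. Score each output by the value of $\Phi$ at the member nearest to its empirical characteristic function. Every score is accurate to $\varepsilon/4$, so the output with the least score is within $\varepsilon$ of the minimum. In case (ii), use $\gamma/2$ in Theorem 4 to absorb the logarithm. ∎

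### 2.3 Splitting off a Gaussian part

Fix a target $|v|\le1$ and an integer $q\ge1$. A *state* is a pair $(u,\Gamma)$ with

$$|v-u|\le1,\qquad0\preceq\Gamma\preceq I/q,\qquad\mathrm{tr}\,\Gamma\le1.$$

We write

$$z=v-u,\qquad\zeta=\langle z,X\rangle,\qquad s=X^T\Gamma X,\qquad D_h=E[hXX^T].$$

We want a state in which $\zeta$ behaves like a centered Gaussian variable of variance $s$. This is expressed by Stein's identity $E[\zeta f]\approx E[sh]$, where $h$ is the derivative of $f$ in $\zeta$.

In the next lemma, the vectors $u$ and $b$ may be stored in any form that includes explicit vectors and permits linear combinations. We need this freedom in Section 3.

**Lemma 5.** *Let $m^{-O(1)}\le\eta\le1/4$. Attach to every state a list of $O(1)$ pairs $(f,h)$ of functions on the data, with $|E[fX]|\le1$. Suppose that for each state and pair, a trial can produce at cost $N$ a symmetric matrix $A$ with $\|A\|\le1$, and a vector $b$, such that*

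$$A-D_h=\Delta_1+\Delta_2,\qquad\|\Delta_1\|\le\eta,\qquad|\Delta_2|_F\le\eta\sqrt q, \tag{5}$$

$$|b-(E[fX]-Az)|\le\eta. \tag{6}$$

*Then at cost $O(\eta^{-4}(N+q)\log m)$ a trial reaches a state in which every attached pair satisfies*

$$|E[\zeta f]-E[sh]|\le7\eta. \tag{7}$$

*It starts from $u=0$ and changes $u$ at most $9/\eta^2$ times, each time adding a multiple of an explicit vector or of a vector $b$.*

*Proof.* Maintain $u$ and a symmetric matrix $H$, both initially zero. Let $\Gamma^\circ=e^H/(1+\mathrm{tr}\,e^H)$. Let $P$ project onto its eigenvalues above $1/q$, so that $\mathrm{rank}\,P\le q$. Put $\Gamma=(I-P)\Gamma^\circ$. We use two kinds of step.

A *vector step* uses $b$ with $|b|\le3$ and $\langle b,z\rangle\ge\eta$. It adds $\eta b/9$ to $u$ and resets $H$ to zero. This lowers $|z|^2$ by at least $\eta^2/9$, so there are at most $9/\eta^2$ such steps.

A *matrix step* uses $A$ with $\|A\|\le1$ and $z^TAz-\langle A,\Gamma^\circ\rangle\ge\eta$. It adds $\eta A/2$ to $H$. The potential $\log(1+\mathrm{tr}\,e^H)-z^THz$ is nonnegative, and equals $\log(m+1)$ at $H=0$. By the Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$, the step changes it by at most

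$$\tfrac\eta2\big(\langle A,\Gamma^\circ\rangle-z^TAz\big)+\tfrac{\eta^2}4\le-\tfrac{\eta^2}4.$$

So at most $4\eta^{-2}\log(m+1)$ matrix steps occur in succession.

It remains to find a step whenever Eq. (7) fails. There are three cases.

1. Suppose $|Pz|^2\ge\eta$. A uniform unit vector $b$ in the range of $P$ has $\langle b,z\rangle\ge|Pz|/2\ge\eta$ with probability at least $3^{-q}$. This gives a vector step.

2. Suppose $|Pz|^2<\eta$ and $\mathrm{tr}\,P\Gamma^\circ\ge2\eta$. Then $A=-P$ gives a matrix step.

3. Otherwise, produce $A$ and $b$ for a violated pair, and write
$$E[\zeta f]-E[sh]=\langle z,E[fX]-Az\rangle+\big(z^TAz-\langle A,\Gamma^\circ\rangle\big)+\langle A,P\Gamma^\circ\rangle+\langle A-D_h,\Gamma\rangle.$$
The third term is at most $2\eta$ in modulus. So is the fourth, by Eq. (5) and $|\Gamma|_F\le q^{-1/2}$. The first is within $\eta$ of $\langle z,b\rangle$, and $|b|\le3$. Hence one of $\pm b$ and $\pm A$ gives a step.

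The trial guesses the case, the pair, the kind of step, its sign, and whether to stop. These guesses cost $O(1)$ per step. ∎

### 2.4 More than two moments

*Proof of Theorem 3.* Put $R^2=10/\varepsilon$, and choose an even $k\ge2$ with $8(\tau R)^k/k!!\le\varepsilon/2$. Set

$$c_0=\frac1{20k^2},\qquad L=m^{c_0\delta},\qquad\eta=L^{-k-1},\qquad q=\lceil mL^{-4k-6}\rceil.$$

By Eq. (3),

$$\beta_j:=E|\langle X,X'\rangle|^j\le m^{j-1-\delta+o(1)}\qquad(j\ge3). \tag{8}$$

*Removing large projections.* At cost $O(m/L)$, imitate a draw $y\sim N(v,(L/m)I)$. The variables $\langle y-v,X\rangle$ have variance at most $L\log m$. With probability $1-o(1)$ they are all at most $L$ in modulus.

In a given state, call a data point *good* if

$$|\langle y,X\rangle|\le2L,\qquad|\langle u,X\rangle|\le L,\qquad s\le R^2.$$

The trial can recognize good points, and $|\zeta|\le4L$ on them. Since $|u|\le2$ and $Es\le1$, the other points have mass at most $5/L^2+\varepsilon/10$.

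Let $\omega$ range over all products of three factors: a weight $w$, the indicator of the good points, and a positive or negative part of the sine or cosine of $\tau\langle u,X\rangle$. With $\Lambda=k(4L)^k$, attach the pairs

$$f=\Lambda^{-1}\omega s^a\zeta^j,\qquad h=\Lambda^{-1}j\omega s^a\zeta^{j-1}\qquad(a,j\ge0,\ 2a+j<k),$$

where $h=0$ if $j=0$. Both functions are bounded by one, so $|E[fX]|\le1$ and $\|D_h\|\le1$. For $j=0$ we take $A=0$ and compute $b=E[fX]$ exactly. Now let $j\ge1$.

*Producing $A$.* Consider the map $\mathcal D:g\mapsto D_g$ from $L^2$ to matrices with the Frobenius norm. The operator $\mathcal D^*\mathcal D$ has kernel $\langle X,X'\rangle^2$. Its squared eigenvalues therefore sum to $\beta_4$, and $\|\mathcal D\|\le m$. Let $\Pi$ project onto its eigenvalues above $\eta^2q/16$. Since $m^\delta=L^{20k^2}$,

$$\mathrm{rank}\,\Pi\le\frac{256\beta_4}{\eta^4q^2}\le m^{1-\delta+o(1)}L^{12k+16}\le q.$$

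Draw $\hat h$ uniformly from the ball of radius $2$ in the range of $\Pi$. At cost $q\log(2m)$, it lies within $1/m$ of $\Pi h$. Then

$$|D_{\hat h}-D_h|_F\le\eta\sqrt q/4+1\le\eta\sqrt q/2.$$

Obtain $A$ by clipping the eigenvalues of $D_{\hat h}$ to $[-1,1]$. Clipping is the Frobenius projection onto a convex set containing $D_h$, so the bound is preserved. This gives Eq. (5).

*Producing $b$.* At cost $O(q)$, imitate independent draws $y_l=z+g_l/\sqrt q$ for $l=1,\dots,j$, with $g_l$ standard Gaussian. Put

$$b=\Lambda^{-1}E\Big[\omega s^a\prod_{l=1}^j\langle y_l,X\rangle\,X\Big]-\frac1j\sum_{l=1}^jAy_l.$$

Expand $b$ into terms indexed by subsets of the $g_l$. Different terms are orthogonal in mean square.

- The constant term is $E[fX]-Az$.
- The linear terms are $(D_h-A)g_l/(j\sqrt q)$. Their total mean square is at most $\eta^2/4$.
- A term with $i\ge2$ Gaussian factors has a coefficient function bounded by one. Its mean square is at most
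$$q^{-i}\beta_{i+1}\le L^{k(4k+6)}m^{-\delta+o(1)}=o(\eta^2).$$

Thus Eq. (6) holds with probability at least $1/2$ under the imitated law.

*Rounding.* Lemma 5 applies, at cost $O(\eta^{-4}q\log^2m)=O(m/L)$. Because $\eta\Lambda\to0$, its final state satisfies

$$E[\omega s^a\zeta^{j+1}]=jE[\omega s^{a+1}\zeta^{j-1}]+o(1)\qquad(2a+j<k).$$

This is the recursion for Gaussian moments. Hence $E[\omega\zeta^j]=E[\omega\,\mathbb E(\sqrt s\,g)^j]+o(1)$ for $j\le k$, with $g\sim N(0,1)$. Expand the exponential to degree $k-1$. The remainder is at most $(\tau\zeta)^k/k!$ in modulus and $\omega\ge0$, so

$$\big|E[\omega(e^{\mathrm i\tau\zeta}-e^{-\tau^2s/2})]\big|\le2(\tau R)^k/k!!+o(1).$$

Recombine the four parts of $e^{\mathrm i\tau\langle u,X\rangle}$ and restore the points that are not good. For each weight,

$$\big|E[we^{\mathrm i\tau\langle v,X\rangle}]-E[we^{\mathrm i\tau\langle u,X\rangle-\tau^2s/2}]\big|\le\varepsilon/2+\varepsilon/5+o(1).$$

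Output $v'=u+z'$ with $z'\sim N(0,\Gamma)$. The second expectation above is the mean over $z'$ of $E[we^{\mathrm i\tau\langle v',X\rangle}]$. This function of $z'$ is $\tau$-Lipschitz, so its variance is $O(1/q)$ by the Gaussian Poincaré inequality. Also $|z'|\le2$ with probability at least $3/4$. Thus $v'$ is an $\varepsilon$-match at a further cost $O(1)$. ∎

## 3 Extension to exponential tails

We now prove Theorem 4. Assume Eq. (4), and set

$$q=\lceil m^{1/2+\gamma}\rceil,\qquad\theta=m^{-\gamma/5}.$$

With so small a $q$, the estimate of $b$ used above can have large error. Its noise is nevertheless smaller than that of its inputs, when measured by the Frobenius norm of the covariance. We exploit this by storing vectors as noisy estimates and improving them in stages.

Applying Eq. (4) first to $X$, and then to $X'$ with Minkowski's inequality, gives for every matrix $S$

$$\|X^TSX'\|_l\le l\,\big\||SX'|\big\|_l\le l^2|S|_F\qquad(2\le l\le2k). \tag{9}$$

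### 3.1 Guessing a weighted covariance matrix

**Lemma 6.** *There is a trial which, for every $h$ with $\|h\|_2\le1/32$, produces at cost $O(q)$ a symmetric $A$ with $\|A\|\le1$ that satisfies Eq. (5) with $\theta$ in place of $\eta$.*

*Proof.* Eq. (4) gives $\|D_h\|\le1/2$. We treat recursively the blocks $P_1D_hP_2$, where $P_1,P_2$ are orthogonal projectors of ranks $d_1,d_2$. The recursion starts from $P_1=P_2=I$.

The map $h\mapsto P_1D_hP_2$, followed by its adjoint, has kernel $(X^TP_1X')(X^TP_2X')$. By Eq. (9), the squared eigenvalues of this operator sum to $O(d_1d_2)$. Let $\varphi_i$ be its orthonormal eigenfunctions with eigenvalue above $\sqrt m$, and put $A_i=P_1D_{\varphi_i}P_2$. Then

$$\sum_i|A_i|_F^2=O(d_1d_2/\sqrt m),\qquad\Big|P_1D_hP_2-\sum_i\langle h,\varphi_i\rangle A_i\Big|_F\le m^{1/4}.$$

Let $P_1'$ and $P_2'$ project onto the eigenvalues above $m^{1/2+\gamma/2}$ of $\sum A_iA_i^T$ and $\sum A_i^TA_i$, respectively. The trace bound gives $\mathrm{rank}\,P_a'=O(d_am^{-\gamma/2})$. With $Q_a=P_a-P_a'$, we have

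$$P_1D_hP_2=Q_1D_hQ_2+P_1'D_hP_2+Q_1D_hP_2'.$$

Recurse on the last two blocks. The product of the ranks falls by a factor $O(m^{-\gamma/2})$ each time, so only $O(1)$ nonzero blocks arise. None of the projectors depends on $h$.

Estimate the first block by $\sum_ic_iQ_1A_iQ_2$, imitating independent $c_i\sim N(\langle h,\varphi_i\rangle,1/q)$ at cost $O(q)$. We use the following bound from [18]. If $m\times m$ matrices $C_i$ satisfy $\sum C_iC_i^T\preceq VI$ and $\sum C_i^TC_i\preceq VI$, then for independent standard Gaussian $g_i$,

$$\Pr\Big(\Big\|\sum g_iC_i\Big\|>t\Big)\le2me^{-t^2/2V}.$$

With probability $1-o(1)$, the noise in each block therefore has operator norm $O(m^{-\gamma/4}\sqrt{\log m})$.

Sum the estimates and symmetrize. The result is $D_h+\Delta_1+\Delta_2$, with $\|\Delta_1\|\le\theta$ and $|\Delta_2|_F=O(m^{1/4})\le\theta\sqrt q$. Finally clip its eigenvalues to $[-1,1]$. This does not increase the Frobenius distance to $D_h+\Delta_1$. ∎

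### 3.2 Sketches

Fix the target $v$ of Theorem 4. All polynomials below have $O(1)$ arguments $y_1,\dots,y_M\in\mathbb R^m$, degree $O(1)$, and coefficients of size $m^{O(1)}$. A polynomial is *multi-affine* if it is affine in each argument.

A vector polynomial is *negligible* if it is a sum of $O(q)$ products $\psi G$. Here $G$ is a vector polynomial, and $\psi$ is a scalar multi-affine polynomial with $\psi(v,\dots,v)=0$.

A *$\rho$-sketch* of a vector $b$ is a vector polynomial $F$, known to the trial, for which there exists a multi-affine $\tilde F$ such that

$$F-\tilde F\text{ is negligible},\qquad\tilde F(v,\dots,v)=b,\qquad|\mathrm{Cov}\,\tilde F|_F\le\rho.$$

The covariance is taken under independent $y_l\sim N(v,I/q)$. Under this law $\tilde F$ has mean $b$. The trial need not know $\tilde F$.

An explicit vector is a $0$-sketch of itself, and $F=y_1$ is an $m^{-\gamma}$-sketch of $v$. We always combine sketches using disjoint sets of arguments, so their noises are independent. In particular, a sum of sketches is a sketch of the sum, and the parameters $\rho$ add.

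**Lemma 7.** *From an $m^{-1}$-sketch of $b$, a trial obtains a vector within $o(1)$ of $b$ at cost $O(q\log m)$.*

*Proof.* The trial evaluates $F$ at independent $N(0,I/q)$ vectors. We construct a law $Q$ for Eq. (2), one argument at a time.

Given $y_1,\dots,y_{l-1}$, consider the gradients in $y_l$ of the $O(q)$ affine functions $\psi(y_1,\dots,y_l,v,\dots,v)$, where $\psi$ runs over the factors in $F-\tilde F$. Let $P_l$ project onto their span. Under $Q$, put

$$y_l=v+q^{-1/2}(I-P_l+\kappa P_l)g_l,\qquad\kappa=m^{-C},$$

with $g_l$ standard Gaussian. By the chain rule, the KL divergence from the trial's law is $O(q\log m)$.

Telescoping from $(v,\dots,v)$ shows that each $\psi(y)$ has $L^2(Q)$ norm at most $\kappa m^{O(1)}$. Each $G$ has norm $m^{O(1)}$. The exponents do not depend on $C$, because $|y_l|\le1+|g_l|$. So $\mathbb E_Q|F-\tilde F|=o(1)$ for large $C$.

Under $Q$, each $y_l$ has conditional mean $v$ and conditional covariance at most $I/q$. Replace the arguments by independent $N(v,I/q)$ vectors, beginning with the last. No replacement decreases the mean square of a multi-affine function. Therefore

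$$\mathbb E_Q|\tilde F-b|^2\le\mathrm{tr}\,\mathrm{Cov}\,\tilde F\le\sqrt m\cdot m^{-1}=o(1).\qquad∎$$

### 3.3 Improving a sketch

**Lemma 8.** *Fix $\xi>0$ and let $\rho\le m^{-\gamma}$. Given a $\rho$-sketch of $v_1$ with $|v_1|\le1$, a trial finds at cost $O(q\log m)$ an $O(\theta^2\rho)$-sketch of some $v_2$ such that $|v_2|\le4$ and*

$$\big|E[w(\langle v_2,X\rangle^j-\langle v_1,X\rangle^j)]\big|\le\xi\quad\text{for all weights }w\text{ and all }j\le k.$$

*Proof.* Apply Lemma 5 to the target $v_1$, with $\eta$ a small constant. Store $u$ as an $O(\theta^2\rho)$-sketch, so that $z=v_1-u$ has an $O(\rho)$-sketch. Attach the pairs

$$f=\Lambda^{-1}ws^a\langle u,X\rangle^d\zeta^j,\qquad h=\Lambda^{-1}jws^a\langle u,X\rangle^d\zeta^{j-1}\qquad(2a+d+j<k).$$

Eq. (4) gives $\|s\|_k=O(1)$. By Hölder's inequality, a large constant $\Lambda$ makes $|E[fX]|\le1$ and $\|h\|_2\le1/32$. Lemma 6 supplies $A$; if $j=0$, take $A=0$.

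It remains to construct an $O(\theta^2\rho)$-sketch of $b=E[fX]-Az$. Take copies $U_1,\dots,U_d$ of the sketch of $u$, and copies $Z_1,\dots,Z_j$ of the sketch of $z$. Put

$$F=\Lambda^{-1}E\Big[ws^a\prod_{l=1}^d\langle U_l,X\rangle\prod_{l=1}^j\langle Z_l,X\rangle\,X\Big]-\frac1j\sum_{l=1}^jAZ_l,$$

omitting the last sum if $j=0$. By telescoping, replacing $U_l,Z_l$ by $\tilde U_l,\tilde Z_l$ changes $F$ by a negligible polynomial. Expand the result in the independent centered noises $\tilde U_l-u$ and $\tilde Z_l-z$. The constant term is $b$, and the other terms are uncorrelated.

Consider a term $V=E[g\prod_{l\le i}\langle W_l,X\rangle X]$ of this expansion. Here $i<k$, $\|g\|_2=O(1)$, and the noises $W_l$ have covariances $N_l$. For $|S|_F=1$, Hölder's inequality and Eq. (9) give

$$\langle S,\mathrm{Cov}\,V\rangle=E\Big[gg'\,(X^TSX')\prod_{l\le i}X^TN_lX'\Big]=O\Big(\prod_{l\le i}|N_l|_F\Big),$$

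where $g'$ is $g$ evaluated at $X'$. So terms with at least two noises have covariance of Frobenius norm $O(\rho^2)=O(\theta^2\rho)$. Terms linear in $\tilde U_l-u$ also contribute $O(\theta^2\rho)$.

The remaining terms are $(D_h-A)(\tilde Z_l-z)/j$. In Lemma 6, the matrix $\Delta_2$ has at most $q$ singular values above $\theta$. Hence $D_h-A$ is the sum of a matrix of norm at most $2\theta$ and a matrix of rank at most $q$. The first contributes covariance of Frobenius norm $O(\theta^2\rho)$. The second, applied to $\tilde Z_l-z$, is negligible, and we remove it from $\tilde F$.

Thus $F$ is the required sketch. Lemma 5 changes $u$ only $O(1)$ times, so all implied constants stay bounded.

In the final state, iterating Eq. (7) and using the binomial formula gives

$$E[w\langle v_1,X\rangle^j]=E\big[w\,\mathbb E(\langle u,X\rangle+\sqrt s\,g_0)^j\big]+O(\eta)\qquad(j\le k),$$

with $g_0\sim N(0,1)$ and a constant depending only on $k$. Draw $z'\sim N(0,\Gamma)$ and let $v_2=u+z'$. Adding $z'$ to the sketch of $u$ gives a sketch of $v_2$.

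The main term on the right is the mean over $z'$ of $E[w\langle v_2,X\rangle^j]$. That function has gradient $O(|v_2|^{j-1})$, and so has variance $O(1/q)$. Also $|z'|\le2$ with probability at least $3/4$. For small $\eta$, the conclusion follows at a further cost $O(1)$. ∎

*Proof of Theorem 4.* Consider two measures on $\mathbb R$ of mass at most one. We claim there are $k\ge2$ and $\xi_0>0$ such that their Fourier transforms at $\tau$ differ by at most $\varepsilon/2$ whenever both of these hold:

- their moments of orders $0,\dots,k$ differ by at most $\xi_0$;
- the first has absolute moments at most $l^l$ for $2\le l\le k$.

If not, take counterexamples with $k\to\infty$ and $\xi_0\to0$. Along a subsequence both measures converge weakly, together with all their moments. The limits have equal moments, bounded by $l^l$, and so they coincide by Carleman's theorem. This contradicts the difference of the transforms.

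Start from the sketch $y_1$ of $v$ and apply Lemma 8 repeatedly, rescaling the current vector into the unit ball before each use. Each use multiplies $\rho$ by $O(m^{-2\gamma/5})$. After $\lceil3/\gamma\rceil$ uses, we have an $m^{-1}$-sketch of a vector of norm $O(1)$. For a small enough constant $\xi$, its weighted moments are within $\xi_0$ of those of $v$.

By the claim, applied to the weighted laws of the two projections, this vector is an $\varepsilon/2$-match. Lemma 7 produces it with error $o(1)$. The total cost is $O(q\log m)$. ∎

## 4 Hardness under second moments

The randomized *gap exponential time hypothesis* [19, 20] concerns 3-CNF formulas with $m$ variables and $O(m)$ clauses. It states that, for some positive constant, no randomized $2^{o(m)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates that constant fraction of the clauses.

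**Theorem 9.** *Assume this hypothesis and fix $\sigma$. There is $\varepsilon>0$ such that, for every sufficiently small fixed $\lambda$, no randomized $2^{o(m)}$-time algorithm achieves either conclusion of Corollary 2 with probability $0.9$ for all laws with $\mathbb E[XX^T]\preceq I$. This holds even for $r=\ell=1$, with $Y\in\{\pm1\}$ equal to a fixed Lipschitz function of one projection of $X$.*

*Proof.* The standard linear-size reduction to not-all-equal 3-SAT, followed by expander replacement [21], preserves a constant gap and bounds the number of occurrences of each variable. Adding one new variable to each clause turns it into the requirement that exactly two of four literals be true.

We may thus assume that each of the $m$ variables occurs between $1$ and $\Delta=O(1)$ times. Each clause is a vector $c$ that is a sum of four signed basis vectors, and $x\in\{\pm1\}^m$ satisfies it when $\langle c,x\rangle=0$. For some constant $\beta>0$, no $2^{o(m)}$-time algorithm finds, on satisfiable instances, an assignment violating less than a fraction $\beta$ of the clauses.

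*The distribution.* Let $Y$ be a uniform sign. Independently choose uniform indices $i,i'$, a uniform clause $c$, and uniform $t,t'\in[-1,1]$. If $Y=1$, let $Z=\pm e_i$ with a uniform sign. If $Y=-1$, let $Z$ be $te_i/2$ or $tc$ with equal probability. Put

$$X=\frac{\sqrt m}{C_1}\Big(Z+\frac{t'e_{i'}}8\Big).$$

For a large constant $C_1=C_1(\Delta)$ we have $\mathbb E[XX^T]\preceq I$.

If $x$ satisfies every clause, let $U_0=\langle x/\sqrt m,X\rangle$. Then $|C_1U_0|\ge7/8$ when $Y=1$, and $|C_1U_0|\le5/8$ when $Y=-1$. So $Y$ is a fixed Lipschitz function of $U_0$. The law of $(Y,U_0)$ does not depend on the instance.

*Informative directions give good assignments.* Suppose $\mathrm{sign}(a)$ violates at least a fraction $\beta$ of the clauses, where $\mathrm{sign}(0)=1$. We show that

$$\mathbb E\,\mathrm{Var}(Y\mid\langle a,X\rangle)\ge\varepsilon_0 \tag{10}$$

for a constant $\varepsilon_0>0$. Up to scale, $\langle a,X\rangle$ is the signal $\langle a,Z\rangle$ plus the noise $t'a_{i'}/8$. It suffices to show that its two class-conditional laws share a constant amount of mass.

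Let $\alpha=\beta/(200\Delta)$. If fewer than $\alpha m$ entries of $a$ are nonzero, both laws have an atom of constant mass at zero. Otherwise, rescale $a$ so that its $\lceil\alpha m\rceil$-th largest modulus is $1$. With probability at least $\alpha$ we have $|a_{i'}|\ge1$. Given such an $i'$, two signals within $1/8$ of each other yield laws sharing at least half their mass.

Divide $[0,1]$ into sixteen equal intervals. Call an interval *heavy* if it contains at least $\alpha m$ of the numbers $|a_i|$. All but $17\alpha m$ of these numbers lie in heavy intervals. There are at least $m/4$ clauses. So a fraction at least $\beta-68\alpha\Delta\ge\beta/2$ of the clauses are violated and have all four moduli in heavy intervals.

For such a clause, let $b$ be the least of the four moduli. Either one of them is at least $2b$, or they all lie in $[b,2b)$. In the latter case, violation forces $|\langle a,c\rangle|\ge b$. Thus either $ta_i/2$ for a variable $i$ of the clause, or $t\langle a,c\rangle$, is uniform on some $[-h,h]$ with $b\le h\le4$. It lies within $1/16$ of $b$ with probability at least $1/128$.

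Each variable occurs at most $\Delta$ times. Hence for some heavy interval $J$, the signal given $Y=-1$ is within $1/16$ of $J$ with constant probability. Given $Y=1$, it lies in $J$ with probability at least $\alpha/2$. Any two such signals are within $1/8$ of each other. This proves Eq. (10).

*The contrasts.* For binary $Y$, the trace $\mathrm{Tr}\,\Sigma_{YY|U}$ is a fixed multiple of $\mathbb E\,\mathrm{Var}(Y|U)$, and here $\Sigma_{YY|X}=0$. The operator $R_Y$ has rank one, with eigenfunction $Y$ and an eigenvalue $\varrho<1$. Therefore

$$\mathrm{KGV}=1-\varrho^2\|R_UY\|_{L^2}^2\ge\mathbb E\,\mathrm{Var}(Y|U).$$

For the fixed law of $(Y,U_0)$, the KGV tends to zero as $\lambda\to0$, because the Gaussian kernel space is dense in $L^2$.

So for small $\lambda$ and $\varepsilon$, either conclusion of Corollary 2 yields a direction for which Eq. (10) fails. Its signs violate less than a fraction $\beta$ of the clauses, contradicting the hypothesis. ∎

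## 5 Conclusion

For fixed dimensions $r,\ell$ and fixed accuracy, any bounded moment beyond the second allows KDR to be globally optimized in subexponential time. A bound on the covariance alone does not, if the gap exponential time hypothesis holds. The upper bounds use no model for the marginal, and for minimizing the KGV they need none for the conditional distribution either.

The results concern complexity and are not practical procedures. Their constants come partly from compactness, and the exponent saving in Theorem 1(i) shrinks with $\varepsilon$. Corollary 2(b) guarantees a nearly sufficient projection; closeness to a particular subspace would also require identifiability. We do not know whether the exponent $1/2$ for exponential tails can be lowered.

## References

[1] K. Fukumizu, F. R. Bach, and M. I. Jordan. Kernel dimensionality reduction for supervised learning. *NIPS*, 2003.

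[2] K. Fukumizu, F. R. Bach, and M. I. Jordan. Kernel dimension reduction in regression. *Ann. Statist.*, 37:1871–1905, 2009.

[3] F. R. Bach and M. I. Jordan. Kernel independent component analysis. *JMLR*, 3, 2002.

[4] K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 86, 1991.

[5] A. Dalalyan, A. Juditsky, and V. Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. *JMLR*, 9, 2008.

[6] I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[7] I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

[8] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.

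[9] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

[10] S. B. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the 2→q norm, and applications. arXiv:2605.25303.

[11] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[12] B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

[13] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12, 1984.

[14] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[15] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6, 2005.

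[16] E. Richard and A. Montanari. A statistical model for tensor PCA. *NIPS*, 2014.

[17] S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*, 38, 2008.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[19] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[20] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[21] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43, 1991.
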